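# Super-Twisting Observers for interconnected uncertain systems without cascade structure: sharp conditions on the coupling slopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A super-twisting observer is constructed for block triangular networks of uncertain nonlinear subsystems of any common order, with no cascade ordering among the subsystems. The slopes of each known coupling term may vary arbitrarily fast in a compact convex set of their own, and the other terms obey incremental Hölder–Lipschitz bounds. If no matrix formed from these sets is singular, the observer is exact after an assigned time despite bounded unknown inputs, and its error under small noise has optimal order. Otherwise, some plant of the class is unobservable. For the unmodified Generalized Super-Twisting Observer (GSTO) and second order subsystems, a spectral radius threshold replaces the cascade hypothesis. It is sharp, except possibly at equality, when the plant gains may have any positive bounds.

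## I. Introduction

Power networks, coupled reactors and food production units consist of subsystems that act on one another and are driven by unknown inputs. Discontinuous output injection can estimate such systems exactly, as the differentiators of Levant [1] illustrate. For single-output triangular systems, exact observers tolerate Hölder nonlinearities [2] and incrementally affine ones [3]. Homogeneity in the bi-limit [4] gives convergence in fixed time [5], and the best accuracy of differentiation under noise is characterized in [6].

With several outputs, exact observers are available for strongly observable linear time-invariant plants [7], Lipschitz plants with an observable linear part [8] and certain multi-agent couplings [9]. Nonlinear block triangular forms are treated in [10], with asymptotic convergence and no unknown input. For the related control problem, [11] gives sufficient matrix inequalities for a constant uncertain input matrix.

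Tafat, Moreno and Streif [12] consider nonlinearly coupled second order subsystems whose gains need not be differentiable. Their Theorem 1 gives finite-time convergence of the GSTO when the measured channels are coupled in cascade.

This letter removes the cascade hypothesis in two ways. Theorem 1 describes each coupling by a compact convex set of slopes and determines exactly which of the resulting classes admit an observer, for every order. The condition is nonsingularity alone. It yields exactness in fixed time and the optimal noise exponents, without smallness, definiteness or slow variation of the couplings. To my knowledge, the works above do not cover this class. Theorem 2 keeps the observer of [12], contains its theorem as the nilpotent case, and finds how much feedback coupling given gains tolerate.

Several tools are borrowed. The chain of second order blocks comes from [3], [13], the Hölder exponents from [2], and the two-power injections from [4], [5]. Lemma 1 is a variant of the orthant characterizations of regular interval matrices [14].

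Section II states the results and Section III proves them. Section IV works out examples, and Section V concludes.

## II. Problem statement and main results

Consider $N$ subsystems of order $n\ge2$,

$$
\Sigma_i:\begin{cases}\dot x_{ik}=F_{ik}(t,z_1,\dots,z_{k+1}),& k<n,\\ \dot x_{in}=F_{in}(t,x)+\delta_i,\end{cases}\qquad y=z_1+\nu, \tag{1}
$$

where $z_k=(x_{1k},\dots,x_{Nk})^\top$ and $x=(z_1,\dots,z_n)$. The input $\delta$ and the noise $\nu$ are unknown and measurable. The maps $F_k=(F_{1k},\dots,F_{Nk})^\top$ are known, locally bounded and measurable in $t$. They are continuous in $x$ for $k<n$. The map $F_n$ may be discontinuous or multivalued, in which case statements about it refer to all values of its Filippov regularization. The plant solution is assumed to exist for $t\ge0$.

The argument $t$ stands for all known signals, including the control input and, if $\nu=0$, the output. We write $|\cdot|$ for the Euclidean norm and $\operatorname{spr}$ for the spectral radius. For $e=(e_1,\dots,e_n)$, let $\Delta F=F(t,x+e)-F(t,x)$.

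Let $\mathcal G_{ik}\subset\mathbb R^N$, $k<n$, be nonempty compact convex *slope sets*. Let $\mathcal G_k$ be the set of matrices whose $i$th row lies in $\mathcal G_{ik}$ for every $i$. The slope sets are *regular* if all matrices in $\mathcal G_1,\dots,\mathcal G_{n-1}$ are nonsingular.

**Assumption 1.** There is $L>0$ such that, for all $t,x,e$,

$$
\Delta F_k=G_ke_{k+1}+\rho_k\quad(k<n),\qquad \Delta F_n-\delta=\rho_n,
$$

with some $G_k=G_k(t,x,e)\in\mathcal G_k$ and, using $0^0=1$,

$$
|\rho_k|\le L\sum_{j\le k}\Big(|e_j|^{\frac{n-k}{n-j+1}}+|e_j|\Big),\qquad k=1,\dots,n. \tag{2}
$$

**Remark 1.** For $C^1$ couplings, $\mathcal G_{ik}$ can be any compact convex set containing the gradients of $F_{ik}$ in $z_{k+1}$. Suppose the gradient is $v_{ik}(u_i)$, with $v_{ik}$ continuous and the subsystem's own input $u_i$ in a compact connected set $U_i$. Then the sets $\operatorname{co}v_{ik}(U_i)$ are regular as soon as the Jacobians are nonsingular for each constant input. Indeed, the determinant then has constant sign, and it is linear in each row.

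**Proposition 1.** *If the slope sets are regular, every plant satisfying Assumption 1 is strongly observable: two solutions with the same $z_1$ on an interval coincide there, whatever their unknown inputs. Otherwise, some linear time-invariant plant satisfying Assumption 1 has two distinct equilibria with the same output.*

*Proof.* Let $e$ be the difference of the two solutions. If $e_1,\dots,e_k$ vanish on the interval and $k<n$, then $G_ke_{k+1}=0$ almost everywhere, so $e_{k+1}=0$. Induction gives the first claim.

For the second, take $\dot z_j=G_jz_{j+1}$, $\dot z_n=0$, with constant $G_j\in\mathcal G_j$ and $G_k$ singular. Every state with $z_{k+1}\in\ker G_k$ and all other blocks zero is an equilibrium with zero output. ∎

Suppose now that the slope sets are regular. For $\sigma\in\{\pm1\}^N$, let $m_{k\sigma}$ be the point of least norm in $\operatorname{co}\bigcup_i\sigma_i\mathcal G_{ik}$. It is nonzero by Lemma 1 below. The sign function of the GSTO is replaced by

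$$
\mathcal K_k(s)=\operatorname{co}\big\{m_{k\sigma}/|m_{k\sigma}|^2:\ \sigma_is_i\ge0\text{ for all }i\big\},
$$

which is a single constant vector on each open orthant. Fix $p\in(0,1]$ and, for $k<n$, put

$$
\psi_{k1}(r)=\big(|r|^{\alpha_k}+|r|^{\beta_k}\big)\operatorname{sign}r,\qquad \alpha_k=\frac{n-k}{n-k+1},\qquad\beta_k=\frac{1+kp}{1+(k-1)p}.
$$

This function acts componentwise on vectors. Let $\psi_{k2}=\psi_{k1}'\psi_{k1}$ on $(0,\infty)$, extended continuously to $0$. Let $\theta_1=1$ and $\theta_{k+1}=\gamma^{n-k}\theta_k$.

With $\hat z_1=y$, $\hat x=(\hat z_1,\dots,\hat z_n)$ and $s_k=\zeta_k-\hat z_k$, the observer is, for $k=1,\dots,n-1$,

$$
\begin{aligned}
\dot\zeta_k&=F_k(t,\hat x)-l_1\theta_{k+1}\,\psi_{k1}(s_k/\theta_k),\\
\dot{\hat z}_{k+1}&\in F_{k+1}(t,\hat x)-l_2\gamma^{n-k}\theta_{k+1}\,\psi_{k2}(|s_k|/\theta_k)\,\mathcal K_k(s_k).
\end{aligned}\tag{3}
$$

It has $2(n-1)N$ states, as many as the GSTO when $n=2$. Its right-hand side is upper semicontinuous in the state with compact convex values, so local solutions exist.

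**Theorem 1.** *Fix the slope sets and $L>0$.*

*(a) Suppose the slope sets are regular, and take $l_1,l_2$ from (7). For every $T>0$ there is $\gamma_0$ with the following property. For all $\gamma\ge\gamma_0$, all plants satisfying Assumption 1 and all noises with $|\nu|\le\varepsilon$, every maximal solution of (3) is global and satisfies*

$$
|\hat z_k(t)-z_k(t)|\le\theta_k\max\big\{\varepsilon^{\frac{n-k+1}{n}},\ \varepsilon^{1+(k-1)p}\big\},\qquad t\ge T,\quad k\le n. \tag{4}
$$

*In particular, without noise, $\hat x(t)=x(t)$ for $t\ge T$ from every initial condition.*

*(b) No observer achieves a larger exponent than $(n-k+1)/n$ as $\varepsilon\to0$ on this class.*

*(c) If the slope sets are not regular, some plant satisfying Assumption 1 has no asymptotically convergent observer, even with $\delta=\nu=0$.*

The second result concerns the observer of [12].

**Assumption 2.** We have $n=2$, $\nu=0$ and $F_{i1}=f_{i1}(t,x)+g_i(t)x_{i2}$, with $0<g_m\le g_i\le g_M$. For some $L>0$ and a nonnegative matrix $B$ with zero diagonal,

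$$
|\Delta f_{i1}|\le g_i\sum_jB_{ij}|e_{j2}|+L|e_1|,\qquad|\Delta F_{i2}-\delta_i|\le L(1+|e|).
$$

The plants of [12] satisfy this with the strictly lower triangular matrix $B_{ij}=\tilde\beta_{ij}/g_{i,m}$, in the notation used there. Assumption 2 implies Assumption 1 with

$$
\mathcal G_{i1}=\{v:\ g_m\le v_i\le g_M,\ |v_j|\le B_{ij}v_i\text{ for }j\ne i\}.
$$

These sets are regular exactly when $\operatorname{spr}B<1$. Indeed, a matrix dominated entrywise in modulus by $B$ has spectral radius at most $\operatorname{spr}B$, while $I-B/\operatorname{spr}B$ is singular. Thus Theorem 1 covers all plants of [12].

For positive $l_{ij},\mu_{ij}$, the GSTO reads

$$
\begin{aligned}
\dot{\hat x}_{i1}&=F_{i1}(t,\hat x)-\gamma l_{i1}g_i\phi_{i1}(e_{i1}),\\
\dot{\hat x}_{i2}&=F_{i2}(t,\hat x)-\gamma^2l_{i2}g_i\phi_{i2}(e_{i1}),
\end{aligned}\tag{5}
$$

in the sense of Filippov. Here $e=\hat x-x$, $\phi_{i1}(r)=\mu_{i1}|r|^{1/2}\operatorname{sign}r+\mu_{i2}r$ and $\phi_{i2}=\phi_{i1}'\phi_{i1}$. Define $K=\operatorname{diag}(K_i)$ by

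$$
K_i=\begin{cases}1,&l_{i1}^2\ge4l_{i2},\\[2pt] \coth\dfrac{\pi l_{i1}}{2\sqrt{4l_{i2}-l_{i1}^2}},&l_{i1}^2<4l_{i2}.\end{cases}\tag{6}
$$

**Theorem 2.** *Fix $B$ and the gains $l_{ij},\mu_{ij}>0$.*

*(a) If $\operatorname{spr}(KB)<1$, then for all $g_m,g_M,L$ there is $\gamma_0$ such that, for $\gamma\ge\gamma_0$ and every plant satisfying Assumption 2, the error of (5) is globally finite-time stable.*

*(b) If $\operatorname{spr}(KB)>1$, there are $g_m,g_M$ such that, for every $\gamma>0$, some linear plant satisfying Assumption 2 produces an exponentially growing error. This plant has smooth periodic coefficients and $\delta=0$.*

**Remark 2.** For a cascade, $KB$ is nilpotent, so (a) contains [12, Theorem 1]. Since $K_i\to\infty$ as $l_{i1}\to0$, the conclusion of (a) holds for *all* positive gains only if $B$ is nilpotent. It holds for *some* gains exactly when $\operatorname{spr}B<1$: take $l_{i1}^2\ge4l_{i2}$. For $\operatorname{spr}B\ge1$, the admissible plant $\dot z_1=g_m(I-B/\operatorname{spr}B)z_2$, $\dot z_2=0$ is unobservable.

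## III. Convergence proofs using nonsmooth Lyapunov functions

### A. Consequences of regularity

Let $3c\sqrt N>0$ be the least singular value of all matrices in $\bigcup_k\mathcal G_k$. Let $M$ be the largest norm of a vector in the slope sets. For $\tau=\pm1$, define

$$
W_{ik\tau}(z)=\min_{v\in\mathcal G_{ik}}\tau v^\top z .
$$

**Lemma 1.** *(i) $\max_{i,\tau}W_{ik\tau}(z)\ge3c|z|$.*

*(ii) $|m_{k\sigma}|\ge3c$. Every $\kappa\in\mathcal K_k(s)$ satisfies $|\kappa|\le1/(3c)$. If $\tau s_i>0$, then also $\tau v^\top\kappa\ge1$ for all $v\in\mathcal G_{ik}$.*

*Proof.* (i) Let $z\neq0$, and form $G\in\mathcal G_k$ from rows $v_i$ minimizing $|v^\top z|$ over $\mathcal G_{ik}$. Since $|Gz|\ge3c\sqrt N|z|$, some $i$ has $|v^\top z|\ge3c|z|$ throughout $\mathcal G_{ik}$. By convexity, $v^\top z$ has a constant sign $\tau$ there.

(ii) Each point of $\operatorname{co}\bigcup_i\sigma_i\mathcal G_{ik}$ equals $G^\top u$ with $G\in\mathcal G_k$ and $\sum_i|u_i|=1$. Its norm is therefore at least $3c$. The projection inequality gives $\sigma_iv^\top m_{k\sigma}\ge|m_{k\sigma}|^2$ for $v\in\mathcal G_{ik}$. Finally, $\tau s_i>0$ forces $\sigma_i=\tau$ in the definition of $\mathcal K_k(s)$. ∎

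### B. Proof of Theorem 1

Choose, in this order,

$$
l_1=\frac c{36},\quad A=2+\Big(\frac{M+1}{l_1}\Big)^2,\quad\lambda=\frac c{A+2},\quad S=1+A\sqrt N,\quad l_2=\frac{\lambda c^2}{12MS^3}. \tag{7}
$$

Since $M\ge3c$, we have $A>3$. Put $\eta=(n+1/p)/T$ and

$$
D=2nL+\sqrt N(M+n\eta A),\qquad\gamma_0=\max\Big\{1,\ D,\ \frac{2MD}{l_2},\ \frac{4(M+\lambda)D}{\lambda c}\Big\}.
$$

It suffices to prove (4) for $\varepsilon>0$, since zero noise obeys every positive bound. We confine the error to a set that shrinks with a scalar $R(t)$.

**Step 1: scales.** Write $\Omega=\max\{R^{-1/n},R^p\}$. Starting from a value $R(0)>\varepsilon$ fixed in Step 3, let $\dot R=-\eta\Omega R$ until $R=\varepsilon$, and keep $R$ constant afterwards. During the decrease, $\frac d{dt}R^{-p}=p\eta$ for $R>1$ and $\frac d{dt}R^{1/n}=-\eta/n$ for $R<1$. Hence $R(t)=\varepsilon$ for $t\ge T$, whatever $R(0)$ is.

Define

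$$
R_k=R\Omega^{k-1}=\max\{R^{\frac{n-k+1}n},R^{1+(k-1)p}\},\qquad E_k=\theta_kR_k,\qquad\omega_k=\gamma^{n-k}\Omega .
$$

For $k<n$,

$$
E_{k+1}=\omega_kE_k,\qquad\Omega\le\omega_{k+1}=\omega_k/\gamma. \tag{8}
$$

Also $|\dot E_k|\le n\eta\Omega E_k$ almost everywhere for $k\le n$.

**Step 2: normalized errors.** Let $e_k=\hat z_k-z_k$ and $a_k=\zeta_k-z_k$, so that $s_k=a_k-e_k$. Write $\bar e_k,\bar a_k,\bar s_k$ for their quotients by $E_k$. Note that $|\bar e_1|=|\nu|/R\le1$. For a fixed $k<n$, put

$$
\bar\psi_1(r)=\psi_{k1}(rR_k)/R_{k+1},\qquad\bar\psi_2(r)=\psi_{k2}(rR_k)/R_{k+2}.
$$

We have $\max\{R_k^{\alpha_k},R_k^{\beta_k}\}=R_{k+1}$ and $\frac12\le\alpha_k<\beta_k\le2$. Thus $\bar\psi_1$ is odd and increasing, with $\bar\psi_1(r)\le2\sqrt r$ on $[0,1]$ and

$$
\sqrt r\le\bar\psi_1(r)\le2r^2\qquad(r\ge1). \tag{9}
$$

Moreover, $R_{k+1}^2=R_kR_{k+2}$ and $r\psi_{k1}'(r)/\psi_{k1}(r)\in[\frac12,2]$. It follows that $r\bar\psi_2(r)/\bar\psi_1(r)^2\in[\frac12,2]$ for $r>0$, so

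$$
\bar\psi_2(r)\ge\tfrac12\quad(r\ge1),\qquad0\le\bar\psi_2(r)\le8S^3\quad(0\le r\le S). \tag{10}
$$

By (1) and (3), almost everywhere and for some $\kappa\in\mathcal K_k(\bar s_k)$,

$$
\begin{aligned}
\omega_k^{-1}\dot{\bar a}_k&=G_k\bar e_{k+1}-l_1\bar\psi_1(\bar s_k)+d_k,\\
\omega_k^{-1}\dot{\bar e}_{k+1}&=-l_2\bar\psi_2(|\bar s_k|)\kappa+\tilde d_k,
\end{aligned}\tag{11}
$$

where

$$
d_k=\frac{\rho_k-\dot E_k\bar a_k}{\omega_kE_k},\qquad
\tilde d_k=\frac{G_{k+1}e_{k+2}+\rho_{k+1}-\dot E_{k+1}\bar e_{k+1}}{\omega_kE_{k+1}}.
$$

The term $G_{k+1}e_{k+2}$ is absent for $k=n-1$.

**Step 3: the shrinking set.** For all $i$, $\tau$ and $k<n$, consider the inequalities

$$
\tau\bar a_{ik}<A,\qquad h_{ik\tau}:=W_{ik\tau}(\bar e_{k+1})+\lambda\max\{2-\tau\bar a_{ik},0\}<3c. \tag{12}
$$

As $R(0)\to\infty$, their left-hand sides at $t=0$ tend to $0$ and $2\lambda<3c$. Fix $R(0)$ so that (12) holds initially.

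Suppose (12) first fails at $t^*$. On $[0,t^*]$ the nonstrict inequalities hold. Lemma 1(i) then gives $|\bar e_k|\le1$ for all $k$, and hence $|\bar s_k|\le S$.

For $j\le k$, both $R_j$ and $R_j^{(n-k)/(n-j+1)}$ are at most $R_{k+1}$. For the latter, equality holds when $R\le1$, and $R_j\ge1$ otherwise. Since $1\le\theta_j\le\theta_k$, (2) yields $|\rho_k|\le2nL\Omega E_k$. Also $|G_{k+1}e_{k+2}|\le\sqrt NM\omega_{k+1}E_{k+1}$. By (8),

$$
|d_k|\le D/\gamma,\qquad|\tilde d_k|\le D/\gamma\qquad\text{a.e. on }[0,t^*].
$$

**Step 4: invariance.** The left-hand sides of (12) are absolutely continuous on $[0,t^*]$. We show that each is nonincreasing when close to its bound.

If $\tau\bar a_{ik}\ge A-1$, then $\tau\bar s_{ik}\ge A-2$. By (9) and (11),

$$
\omega_k^{-1}\tau\dot{\bar a}_{ik}\le M-l_1\sqrt{A-2}+D/\gamma=-1+D/\gamma\le0.
$$

Next, suppose $h=h_{ik\tau}\ge2c$. The second term of $h$ is at most $\lambda(A+2)=c$, so $W=W_{ik\tau}(\bar e_{k+1})\ge c$. At almost every time, $\dot W=\tau v^\top\dot{\bar e}_{k+1}$ for a vector $v$ attaining the minimum at that time. This holds because $\tau v^\top\bar e_{k+1}-W$ is nonnegative and vanishes there. There are two cases.

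*Case $\tau\bar a_{ik}\ge2$.* The second term of $h$ is at its minimum, so its derivative is zero where it exists. Since $\tau\bar s_{ik}\ge1$, Lemma 1(ii) and (10) give

$$
\omega_k^{-1}\dot h\le-l_2/2+MD/\gamma\le0.
$$

*Case $\tau\bar a_{ik}<2$.* Now $\tau\bar s_{ik}<3$ and $\tau(G_k\bar e_{k+1})_i\ge W\ge c$. By (9),

$$
\omega_k^{-1}\tau\dot{\bar a}_{ik}\ge c-18l_1-D/\gamma=c/2-D/\gamma .
$$

Using (10), $|\kappa|\le1/(3c)$ and (7), we obtain

$$
\omega_k^{-1}\dot h\le\frac{8MS^3l_2}{3c}-\frac{\lambda c}2+\frac{(M+\lambda)D}\gamma\le-\frac{\lambda c}4+\frac{(M+\lambda)D}\gamma\le0.
$$

A function in (12) reaching its bound at $t^*$ would therefore be nonincreasing just before $t^*$, which is impossible. So (12) holds throughout. This excludes finite escape and gives $|e_k|\le E_k$. For $t\ge T$, that is (4).

**Step 5: converse statements.** Part (c) follows from Proposition 1. Part (b) uses the usual indistinguishability argument [1], [6]. Take $\dot z_k=G_kz_{k+1}$ and $\dot z_n=\delta$, with constant $G_k\in\mathcal G_k$. For a unit vector $u$, consider

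$$
z_1=\pm\varepsilon\sin(c_0\varepsilon^{-1/n}t)\,u,\qquad z_k=(G_1\cdots G_{k-1})^{-1}z_1^{(k-1)}.
$$

For a small $c_0>0$ independent of $\varepsilon$, both trajectories have $|\delta|\le L$. With $\nu=-z_1$, both give $y=0$. On one of them, the upper limit of any observer's error in $z_k$ is at least the amplitude of $z_k$. This amplitude is a positive constant times $\varepsilon^{(n-k+1)/n}$. ∎

### C. Proof of Theorem 2(a)

We combine the coordinates of [12], [15] with a maximum-type Lyapunov function [16] built from invariant sets [17]. Let

$$
H_i=\begin{bmatrix}-l_{i1}&1\\-l_{i2}&0\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\end{bmatrix},\qquad\chi_i(s)=\begin{bmatrix}0&1\end{bmatrix}e^{H_is}b .
$$

The function $-\chi_i$ is the impulse response of $l_{i2}/(s^2+l_{i1}s+l_{i2})$ and has integral $1$. For real poles it is nonnegative. Otherwise its lobes alternate in sign, and their areas have ratio $\exp\big(-\pi l_{i1}/\sqrt{4l_{i2}-l_{i1}^2}\big)$. Summing gives $\int_0^\infty|\chi_i|=K_i$.

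For small $\vartheta>0$, each $H_i+\vartheta I$ is Hurwitz. By continuity, the numbers $\tilde K_i=\int_0^\infty e^{\vartheta s}|\chi_i(s)|\,ds$ also satisfy $\operatorname{spr}(B\tilde K)<1$, where $\tilde K=\operatorname{diag}(\tilde K_i)$. The vector $r=(I-B\tilde K)^{-1}\mathbf 1$ is then positive, and $B\tilde Kr\le qr$ for some $q\in(0,1)$.

The set

$$
\Big\{\int_0^\infty e^{(H_i+\vartheta I)s}b\,w(s)\,ds:\ |w|\le1\Big\}
$$

is bounded, convex and symmetric. It has interior points because $(H_i,b)$ is controllable. Its closure is thus the unit ball of a norm $V_i$. This norm satisfies

$$
V_i(0,\xi_2)\le|\xi_2|\le\tilde K_iV_i(\xi),\qquad V_i'(\xi;H_i\xi+bw)\le-\vartheta V_i(\xi)\ \text{ if }|w|\le V_i(\xi), \tag{13}
$$

where $V_i'$ is the directional derivative. The first inequality follows by taking $w(s)=e^{-\vartheta s}$, which gives the point $-H_i^{-1}b=(0,-1)^\top$. The second follows from the definition of $\tilde K_i$. The third holds because the unit ball is invariant for $\dot\xi=(H_i+\vartheta I)\xi+bw$ when $|w|\le1$.

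Set $\xi_i=(\phi_{i1}(e_{i1}),e_{i2}/\gamma)^\top$ and $V=\max_iV_i(\xi_i)/r_i$. Below, $C,c_1,c_2$ denote positive constants independent of $\gamma\ge1$. With $w_i=\Delta f_{i1}/(\gamma g_i)$,

$$
\dot e_{i1}=\gamma g_i(-l_{i1}\xi_{i1}+\xi_{i2}+w_i),\qquad|w_i|\le(qr_i+C/\gamma)V. \tag{14}
$$

The bound uses (13) and $|e_{j1}|\le|\xi_{j1}|/\mu_{j2}$. Fix $q<q_1<q_2<1$ and take $\gamma$ so large that $|w_i|\le q_1r_iV$. On the open set of times $J_i=\{t:V_i>q_2r_iV\}$, we then have $|w_i|\le(q_1/q_2)V_i$.

At a zero of $e_{i1}$ in $J_i$, (13) gives $|\xi_{i2}|\ge V_i>0$. By continuity, $|\xi_{i2}|>l_{i1}|\xi_{i1}|+(q_1/q_2)V_i$ nearby. By (14), $e_{i1}$ is strictly monotone there, so its zeros in $J_i$ are isolated.

Away from these zeros, $\xi_i$ is locally absolutely continuous and

$$
\dot\xi_i=\gamma g_i\phi_{i1}'\big(H_i\xi_i+bw_i+(0,\tilde w_i)^\top\big),\qquad\tilde w_i=\frac{\Delta F_{i2}-\delta_i}{\gamma^2g_i\phi_{i1}'} .
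$$

Here $\phi_{i1}'\ge\mu_{i1}^2/(2|\xi_{i1}|)+\mu_{i2}\ge c_1(1+V)/V$ and $|\Delta F_{i2}-\delta_i|\le C\gamma(1+V)$. Hence $|\tilde w_i|\le CV/\gamma$. For large $\gamma$, (13) gives

$$
\dot V_i\le\gamma g_i\phi_{i1}'\,(-\vartheta q_2r_i+C/\gamma)V\le-c_2\gamma r_i .
$$

By continuity across the isolated zeros, $V_i/r_i+c_2\gamma t$ is nonincreasing on each component of $J_i$.

Near any time with $V>0$, only the indices attaining the maximum at that time matter, and that time lies in their sets $J_i$. So $V+c_2\gamma t$ is nonincreasing on every interval where $V>0$. Thus $V$ is nonincreasing and vanishes for $t\ge V(0)/(c_2\gamma)$. ∎

### D. Proof of Theorem 2(b)

The idea is to let the subsystems move one at a time, as in asynchronous iterations [18]. Take

$$
\dot x_{i1}=g_i(\gamma t)\Big(x_{i2}+u_i(\gamma t)\sum_jB_{ij}x_{j2}\Big),\qquad\dot x_{i2}=0,\qquad|u_i|\le1 .
$$

In the time $s=\gamma t$, the variables $X_i=(\mu_{i2}e_{i1},e_{i2}/\gamma)^\top$ obey

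$$
\frac{dX_i}{ds}=\mu_{i2}g_i\Big(H_iX_i+b\,u_i\sum_jB_{ij}X_{j2}\Big)+O(1+|X|^{1/2}), \tag{15}
$$

in which $\gamma$ no longer appears.

Consider first the linear part, temporarily allowing $g_i=0$. One period consists of $N$ stages. Stage $i$ lasts $P/\mu_{i2}$, with $g_i=1$ and all other $g_j=0$. At time $s$ into this stage, let $u_i=\operatorname{sign}\chi_i(P-\mu_{i2}s)$. Since $B_{ii}=0$, the sum in (15) is constant during the stage. As $P\to\infty$, the stage's transition matrix converges. Its limit replaces $X_{i2}$ by $\sum_j(KB)_{ij}X_{j2}$ and leaves the other subsystems unchanged.

Let $v\ge0$ be a Perron vector of $KB$, with eigenvalue $\varrho>1$. Applied successively to $v$, these updates keep the vector at least $v$ and make each updated entry at least $\varrho v_i$. The nonnegative matrix of the full sweep therefore has spectral radius at least $\varrho$. For large $P$, the monodromy matrix $\Phi$ thus has $\operatorname{spr}\Phi>1$. It depends continuously on the coefficients in $L^1$, so the same holds for some smooth periodic $g_i\in(0,1]$ and $u_i\in[-1,1]$. This fixes $g_m,g_M$ independently of $\gamma$.

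By Gronwall's inequality and variation of constants, one period of (15) sends $X$ to $\Phi X+O(1+|X|^{1/2})$. Split $X=X^++X^-$ according to the eigenvalues of $\Phi$ outside and inside the closed unit disk. In adapted norms,

$$
\|\Phi X^+\|\ge\lambda_+\|X^+\|,\qquad\|\Phi X^-\|\le\lambda_-\|X^-\|,\qquad\lambda_+>\lambda_->1 .
$$

Suppose $\|X^+\|\ge\max\{\|X^-\|,r_0\}$ with $r_0$ large. Both components of the remainder then have norm at most $\frac12(\lambda_+-\lambda_-)\|X^+\|$. So this region is mapped into itself, and $\|X^+\|$ grows in each period by a factor of at least $\frac12(\lambda_++\lambda_-)>1$. ∎

## IV. Numerical results

The values below are calculated directly; no simulations are reported.

**A strongly coupled pair.** For any $n$, let $\dot x_{in}=\delta_i$ be bounded and, for $k<n$,

$$
\begin{aligned}
\dot x_{1k}&=Q_1(t,x_{1,k+1})+Q_2(t,x_{2,k+1}),\\
\dot x_{2k}&=-Q_3(t,x_{1,k+1})+Q_4(t,x_{2,k+1}).
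\end{aligned}
$$

Here $Q_j(t,r)=6r+5\sin(r+u_j(t))$, with known measurable inputs $u_j$. The slope sets are $[1,11]^2$ and $[-11,-1]\times[1,11]$. Every determinant is at least $2$, so Theorem 1 applies. Off the axes, $\mathcal K_k(s)$ equals $(0,\operatorname{sign}s_1)^\top$ if $s_1s_2>0$, and $(\operatorname{sign}s_1,0)^\top$ if $s_1s_2<0$.

This example violates the small-gain condition. Moreover, no constant matrix $Y$ makes $YG+G^\top Y^\top$ positive definite on $\mathcal G_k$. Indeed, matrices of the family send

$$
(2,1),\ (-1,2),\ (1,2),\ (-2,1)\quad\text{to}\quad(3,9),\ (-9,3),\ (3,-9),\ (9,3),
$$

respectively. For these four pairs $\sum(Ge)e^\top=0$, so $\sum e^\top YGe=0$ for every $Y$.

**Tuning of the GSTO.** The gains $l_{i1}=1.1$, $l_{i2}=3$ give $K_i\approx2.07$, so the threshold of Theorem 2 lies at $\operatorname{spr}B\approx0.48$. Raising $l_{i1}$ to $3.5$ moves it to the largest possible value, $1$.

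**Unrestricted coupling.** It is stated in [12] that the GSTO error remains bounded when the cascade hypothesis is dropped. That statement needs a restriction. Take

$$
\dot x_{11}=x_{12}+2x_{22},\qquad\dot x_{21}=2x_{12}+x_{22},\qquad\dot x_{i2}=0,
$$

with equal gains in both blocks of (5). Errors with $e_{2j}=-e_{1j}$ obey

$$
\dot e_{11}=-\gamma l_{11}\phi_{11}(e_{11})-e_{12},\qquad\dot e_{12}=-\gamma^2l_{12}\phi_{12}(e_{11}).
$$

The quadrant $e_{11}>0>e_{12}$ is invariant, and $\dot e_{12}\le-\gamma^2l_{12}\mu_{11}^2/2$ there. The error is therefore unbounded for every $\gamma$. The coupling matrix is nonsingular, so (3) estimates the same plant exactly in fixed time.

## V. Conclusion

For block triangular networks described by row-wise compact convex slope sets and the bounds (2), strong observability of the whole class is equivalent to exact estimation in fixed time with the optimal noise exponents. For the original GSTO, cascades are precisely the coupling bounds under which every choice of positive gains works. Other bounds are governed by $\operatorname{spr}(KB)$.

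The necessity statements concern classes, so an individual plant outside these conditions may still have an observer. The constants in (7) are conservative. The case $\operatorname{spr}(KB)=1$ with $\operatorname{spr}B<1$, and slope sets with constraints linking different rows, are not settled here.
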